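# Benefits and Limits of Forward Smoothing for Deep Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a smoothing forward map helps prediction when the unknown function is a composition of low-dimensional functions. Over a Hölder ball, smoothing of order $\gamma$ adds $\gamma$ to the smoothness. Existing guarantees for compositional classes gain nothing from it, because their entropy in negative Sobolev norms has been unknown. We prove that the ratio of smoothness to dimension always improves by $\gamma/d$, where $d$ is the *ambient* dimension, and that for linear maps least squares over ReLU networks realizes this gain. For sufficiently deep classes in high dimension the resulting rate is minimax optimal. The ambient dimension thus enters the rate, and it can do so even when every unknown component is univariate. For additive models with an unknown link in dimension $d\ge\gamma+3$, we find the minimax exponent for all smoothness orders of at least one. It has three phases, and the first transition occurs at the threshold of Sard's theorem.

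## 1 Introduction

We consider prediction in a statistical inverse problem. An unknown function $f$ on an open set $\Omega\subset(0,1)^d$, $d\ge2$, is observed through a known and possibly nonlinear map $T$:

$$Y_i=Tf(Z_i)+\eta_i,\qquad i=1,\dots,n. \tag{1}$$

Here $Z_i\sim P_Z$ and $\eta_i\sim N(0,1)$ are all independent. The minimax *prediction risk* of a class $\mathcal F$ is

$$\mathcal R_n(\mathcal F)=\inf_{\hat u}\sup_{f\in\mathcal F}\mathbb E\|\hat u-Tf\|^2_{L^2(P_Z)}.$$

For example, let $f(X)$ be the response to a vector of doses $X$, and suppose that only the prescribed doses $Z$ are recorded. The best predictor is then the smoothed function $Tf(z)=\mathbb E[f(X)\mid Z=z]$. The same loss is the projected error in instrumental variable regression (Dikkala et al., 2020). It is also the usual first step in analyzing regression constrained by a PDE (Nickl et al., 2020).

We write $\rho_n(\mu)=n^{-2\mu/(2\mu+1)}$ and call $\mu$ the *exponent*. Direct regression over a $\beta$-Hölder ball has exponent $\beta/d$, and two mechanisms are known to raise it. If $T$ smooths by $\gamma$ derivatives, it becomes $(\beta+\gamma)/d$. If $f$ is a composition of $\beta$-smooth functions of $t$ variables, with $\beta\ge1$, it becomes $\beta/t$. The second fact is a standard account of why deep networks succeed in high dimension (Bauer and Kohler, 2019; Schmidt-Hieber, 2020).

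How the two mechanisms combine has remained open. Abraham and Deo (2023) obtain the exponent $\beta/t$ with a deep Gaussian process prior. Their Remark 2.4 explains that the layerwise perturbation bound for compositions has no analogue in dual Sobolev norms, and judges it unlikely that such a prior can exploit smoothing. Treating each layer as a separate inverse problem would instead suggest $(\beta+\gamma)/t$. We show that neither is the minimax exponent in general.

**Table 1.** Exponents for prediction under smoothing of order $\gamma$. The first row assumes $\beta\ge1$, $t\ge2$, $d>\beta t$, and sufficient depth and width. In the other rows $a,b\ge1$ are the smoothness of the link and of the additive components, and $d\ge\gamma+3$.

| Class | Without smoothing | Layerwise guess | Minimax |
|---|---|---|---|
| Deep, layers $(\beta,t)$ | $\beta/t$ | $(\beta+\gamma)/t$ | $\beta/t+\gamma/d$ |
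| Additive, $b\le d$ | $a\wedge b$ | $(a\wedge b)+\gamma$ | $\min\{b+\gamma,\ a+\gamma/d\}$ |
| Additive, $b>d$ | $a\wedge b$ | $(a\wedge b)+\gamma$ | $\min\{(a\wedge b)+\gamma,\ (ab+\gamma)/d\}$ |

**Our contributions.**

- Smoothing raises the exponent of every compositional class by at least $\gamma/d$ (Theorem 3.1). For linear $T$, least squares over ReLU networks attains this rate up to logarithms (Proposition 3.4).
- This rate is optimal up to constants when the hardest layer can depend on all inputs and $d$ is large (Theorem 3.2). In contrast, a univariate first layer receives the full gain $\gamma$ (Theorem 3.3). We also obtain sharp rates for direct regression under adversarial Sobolev losses (Corollary 3.5).
- For additive models with an unknown link, we determine how the gain moves from $\gamma/d$ to $\gamma$ as the components become smoother (Theorem 4.1).

Section 2 defines the classes and norms. Sections 3 and 4 state the results, and Section 5 outlines the main arguments. The appendix contains the complete proofs.

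### 1.1 Comparison with Existing Works

**Prediction in inverse problems.** Rates over smoothness balls are well understood for linear operators (Chen and Reiss, 2011) and for several elliptic equations (Nickl et al., 2020). To our knowledge, the best prediction guarantee for general compositional classes is Theorem 4.1 of Abraham and Deo (2023). It gives the direct regression rate up to logarithms. We improve this rate by a power of $n$ and prove matching lower bounds.

**Estimation of compositions.** In direct regression, the hardest component determines the $L^2$ rate (Horowitz and Mammen, 2007; Schmidt-Hieber, 2020; Nagler and Langer, 2026). Juditsky et al. (2009) showed that this principle can fail for the uniform loss. We find that it also fails for losses weaker than $L^2$, for a different reason.

**Critical values and entropy.** Our general upper bound is an instance of the multiplicativity of entropy numbers (Carl and Stephani, 1990). The lower bound uses a finite version of Whitney's (1935) function with many critical values. It combines the additive form of Grinberg (1985), gap lengths as in Bates and Norton (1996), and the digit interleaving of Kolmogorov–Arnold representations (see Schmidt-Hieber, 2021). The upper bound in Section 4 counts nearly critical values by local polynomial approximation, following Yomdin (1983).

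## 2 Background

Constants may depend on $d,\gamma,\Omega,T$ and the parameters of the class. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of logarithms.

### 2.1 Compositional Classes

The norm of $C^\beta$ controls all derivatives of order less than $\beta$, together with the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorm of those of order $\lceil\beta\rceil-1$. In particular, $C^1$ means Lipschitz.

**Definition 2.1.** Fix a depth $L$, widths $d_1=d,d_2,\dots,d_{L+1}=1$, integers $1\le t_i\le d_i$, orders $\beta_i>0$ and a radius $K$. The class $\mathcal G$ consists of all

$$f=g_L\circ\cdots\circ g_1,\qquad g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}},$$

where each coordinate of $g_i$ depends on at most $t_i$ variables and has $C^{\beta_i}$ norm at most $K$. We set

$$\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad s=\min_i\beta_i^*/t_i .$$

This is the class of Schmidt-Hieber (2020), and $s$ is its exponent in direct regression. Throughout, $K$ is a sufficiently large constant.

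**Definition 2.2.** Layer $i$ is *global* if $t_1\cdots t_{i-1}\ge d$ and $d_{j+1}\ge t_i\lceil d/(t_1\cdots t_j)\rceil$ for every $j<i$.

The layers below a global layer have room to compute $t_i$ additive functions of all $d$ inputs. If every $t_j$ equals $t\ge2$, the last layer is global once $L\ge1+\log_td$ and the hidden widths are at least $d+t$.

**Definition 2.3.** The *additive model with unknown link* $\mathcal A(a,b)$ consists of all

$$f(x)=g\Big(\frac1d\sum_{l=1}^dh_l(x_l)\Big),\qquad g,h_l:[0,1]\to[0,1],\quad \|g\|_{C^a},\|h_l\|_{C^b}\le K.$$

### 2.2 Negative Sobolev Norms

View $[0,1]^d$ as a subset of the torus $\mathbb T^d=\mathbb R^d/2\mathbb Z^d$. Let $f_\omega$, $\omega\in\mathbb Z^d$, be the coefficients of $f1_\Omega$ in the orthonormal Fourier basis. For $\gamma>0$ and $\xi\ge1$ define

$$\|f\|_{-\gamma,\xi}^2=\sum_\omega\frac{|f_\omega|^2}{(\xi\vee|\omega|_\infty)^{2\gamma}},\qquad \|f\|_{-\gamma}=\|f\|_{-\gamma,1}.$$

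The second is the usual $H^{-\gamma}$ norm of $f1_\Omega$. The first discounts all frequencies below $\xi$ equally, and satisfies

$$\|f\|_{-\gamma,\xi}\le\min\{\|f\|_{-\gamma},\ \xi^{-\gamma}\|f\|_{L^2(\Omega)}\}. \tag{2}$$

For lower bounds we use a weaker norm that ignores the boundary:

$$|f|_{-\gamma}=\sup\Big\{\int f\chi:\ \chi\in C_c^\infty(\Omega),\ \|\chi\|_{H^\gamma(\mathbb R^d)}\le1\Big\}\lesssim\|f\|_{-\gamma}.$$

## 3 Theoretical Analysis of Deep Compositions

### 3.1 Link Conditions

The following assumptions concern all $f,\tilde f$ in the class under study.

**Assumption 1 (link condition).** $\|Tf\|_\infty\lesssim1$ and $\|Tf-T\tilde f\|_{L^2(P_Z)}\lesssim\|f-\tilde f\|_{-\gamma}$.

**Assumption 2 (reverse link condition).** $|f-\tilde f|_{-\gamma}\lesssim\|Tf-T\tilde f\|_{L^2(P_Z)}$.

Only the lower bounds use Assumption 2. Both assumptions hold if $Z$ is uniform on $\mathbb T^d$ and $T$ convolves $f1_\Omega$ with a density whose Fourier coefficients have modulus of order $(1+|\omega|)^{-\gamma}$.

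They also hold with $\gamma=2$ for the Schrödinger equation. Let $\Omega$ be a smooth domain and $Z$ be uniform on it. Let $Tf=u_f$ solve $\frac12\Delta u=fu$ with fixed smooth positive boundary values. Our classes are bounded in a Hölder norm, so Schauder estimates and the comparison principle bound $u_f$ and $1/u_f$ in $C^2$. The difference $w=u_f-u_{\tilde f}$ satisfies

$$\int_\Omega(f-\tilde f)u_f\varphi=\int_\Omega w\,(\tfrac12\Delta-\tilde f)\varphi,\qquad\varphi\in H^2\cap H^1_0 .$$

Taking $\varphi=\chi/u_f$ gives Assumption 2. For Assumption 1, solve $(\frac12\Delta-\tilde f)\varphi=w$, use $\|\varphi\|_{H^2}\lesssim\|w\|_{L^2}$, and extend $u_f\varphi$ to the torus.

### 3.2 Upper and Lower Bounds

We begin with a bound that needs no condition on the architecture.

**Theorem 3.1 (upper bound).** *Under Assumption 1, $\mathcal R_n(\mathcal G)\lesssim\rho_n(s+\gamma/d)$. The bound is attained by least squares over a finite subset of $\mathcal G$.*

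The proof uses only the $L^2$ covering numbers of the class, so it also applies to the Sobolev components of Abraham and Deo (2023). By Theorem 2.1 of Ghosal et al. (2000), the uniform prior on the same finite set contracts at the corresponding rate. A prior supported on compositions can therefore exploit smoothing. We do not analyze the deep Gaussian process prior itself.

The gain $\gamma/d$ makes no use of the low dimension of the components. Nevertheless, it cannot be improved.

**Theorem 3.2 (minimax optimality).** *Suppose that a global layer $i$ satisfies $\beta_i^*/t_i=s$ and $\beta_1t_i<d$, and put $\mu=s+\gamma/d$. Then the $\varepsilon$-entropy of $\mathcal G$ is of order $\varepsilon^{-1/\mu}$ as $\varepsilon\to0$, in both $\|\cdot\|_{-\gamma}$ and $|\cdot|_{-\gamma}$. Under Assumptions 1 and 2,*

$$\mathcal R_n(\mathcal G)\asymp n^{-\frac{2s+2\gamma/d}{2s+2\gamma/d+1}} .$$

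Thus the benefit of smoothing is positive in every dimension and vanishes as $d\to\infty$. The first layer behaves differently, because its inputs have not been transformed.

**Theorem 3.3 (univariate first layer).** *Let $\Omega=(0,1)^d$, $L\ge2$, $t_1=1$ and all $\beta_i\ge1$. Put*

$$s_+=\min_{i\ge2}\beta_i/t_i,\qquad\mu=\min\{\beta_1+\gamma,\ s_++\gamma/d\}.$$

*Under Assumption 1, $\mathcal R_n(\mathcal G)=\widetilde O(\rho_n(\mu))$. If Assumption 2 also holds and $s_+$ is attained by a global layer $i$ with $\beta_1t_i\le d$, then $\mathcal R_n(\mathcal G)=\widetilde\Theta(\rho_n(\mu))$.*

### 3.3 Neural Networks and Adversarial Losses

The rate of Theorem 3.1 is attained by ordinary empirical risk minimization.

**Proposition 3.4 (ReLU networks).** *Let $\Omega=(0,1)^d$. Let $T$ be linear, with $\|Tf\|_\infty\lesssim\|f\|_\infty$ and $\|Tf\|_{L^2(P_Z)}\lesssim\|f\|_{-\gamma}$ for all bounded $f$. Put $\mu=s+\gamma/d$ and $N=\lceil n^{1/(2\mu+1)}\rceil$. For a large constant $C$, consider ReLU networks with depth at most $C\log N$, at most $CN\log N$ units and nonzero weights, weights bounded by $N^C$, and output clipped to $[-1,2]$. A minimizer $\hat f$ of $\sum_i(Y_i-T\phi(Z_i))^2$ over these networks $\phi$ satisfies*

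$$\sup_{f\in\mathcal G}\mathbb E\|T\hat f-Tf\|^2_{L^2(P_Z)}=\widetilde O(\rho_n(\mu)).$$

Negative Sobolev norms also arise as losses, where they measure error against smooth discriminators (Liang, 2021).

**Corollary 3.5 (adversarial losses).** *Let $\Omega=(0,1)^d$, let $T$ be the identity and let $Z$ be uniform. If $\mathcal G$ satisfies the condition on layers in Theorem 3.2, then for $0<\kappa<d/2$,*

$$\inf_{\hat f}\sup_{f\in\mathcal G}\mathbb E\|\hat f-f\|_{-\kappa}^2\asymp n^{-\frac{2s+2\kappa/d}{2s+1}}.$$

The parametric rate therefore requires discriminators of smoothness at least $d/2$, just as it does without compositional structure.

## 4 Phase Transitions for Additive Models

Theorem 3.2 limits the smoothness of the first layer. For additive models we can also describe what happens beyond this limit.

**Theorem 4.1.** *Let $\Omega=(0,1)^d$ and $a,b\ge1$. Suppose that $a\wedge b\le d-1$ or $a\wedge b\ge\gamma+2$, which is automatic if $d\ge\gamma+3$. Under Assumptions 1 and 2,*

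$$\mathcal R_n(\mathcal A(a,b))=\widetilde\Theta(\rho_n(\mu)),\qquad \mu=\min\Big\{a+\gamma,\ b+\gamma,\ \frac{a(b\vee d)+\gamma}{d}\Big\}.$$

Suppose that $a\le b$. In direct regression the exponent is then $a$, regardless of $b$ and $d$. Under smoothing it is

$$\mu=\begin{cases}a+\gamma/d,& b\le d,\\ (ab+\gamma)/d,& d\le b\le d+\gamma(d-1)/a,\\ a+\gamma,& b\ge d+\gamma(d-1)/a.\end{cases}$$

The first transition occurs at the smoothness for which Sard's (1942) theorem begins to hold for real functions on $\mathbb R^d$.

For example, take $a=\gamma=2$ and $d=10$. The direct rate is $n^{-4/5}$. The prediction rate is $n^{-22/27}$ for $2\le b\le10$, and it reaches the one-dimensional rate $n^{-8/9}$ only at $b=19$.

**Remark 4.2.** The theorem also holds for averages of a fixed number of functions in $\mathcal A(a,b)$, that is, for two-layer Kolmogorov–Arnold networks. This class contains $\mathcal A(a,b)$, and its entropy is at most a constant factor larger.

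## 5 Proof Sketch

All risk bounds follow from covering and packing numbers in $H^{-\gamma}$. With $O(N)$ bits, a function in $\mathcal G$ can be described to uniform accuracy $N^{-s}$. Another $O(N)$ bits describe the frequencies of the error below $N^{1/d}$. What remains has $H^{-\gamma}$ norm $O(N^{-s-\gamma/d})$.

For the lower bound, a component of $t$ variables can store $N$ bits in bumps of width $N^{-1/t}$. These bumps would normally appear in $f$ at frequency $N^{1/t}$, where $T$ damps them strongly. We construct an additive map that is constant on $N$ boxes of side about $N^{-1/d}$ and sends each box to a different bump. The bits then appear at the lower frequency $N^{1/d}$. Interleaving the digits of the coordinates keeps this map bounded in $C^b$ whenever $bt<d$.

This construction needs many well separated critical values, and for $t=1$ and $b>d$ these become scarce. To prove the matching upper bound, we expand the link in wavelets and encode only those located near a nearly critical value of the additive map. The other wavelets oscillate rapidly after composition. Integration by parts shows that they can be discarded.

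## 6 Conclusion

Forward smoothing always improves the known prediction rate for compositional models. For a hidden layer in high dimension, the size of the improvement is set by the ambient dimension. In additive models the full one-dimensional gain returns once the components are smooth enough.

Some cases remain open. We have not determined the exponent for deep classes outside Theorems 3.2 and 3.3, such as those with $\beta_1t_i>d$. Theorem 4.1 also omits the range $d-1<a\wedge b<\gamma+2$.

# Appendix

## A Table of Symbols

| Symbol | Description |
|---|---|
| $d,\ \gamma$ | ambient dimension, order of smoothing |
| $\beta_i,\ t_i,\ d_i$ | smoothness, number of active variables and input width of layer $i$ |
| $s,\ \mu$ | exponents without and with smoothing |
| $a,\ b$ | smoothness of the link and of the additive components |
| $N,\ \xi$ | description length, frequency cutoff |
| $B$ | additive inner map |
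| $\nu,\ r$ | wavelet frequency, spatial scale |

## B Proof of Theorem 3.1

We say that a class has *covering exponent* $\mu$ if, for every integer $N\ge2$, it is covered by $e^{CN}$ balls of radius $CN^{-\mu}$ in $\|\cdot\|_{-\gamma}$. It has *packing exponent* $\mu$ if, for every $N\ge2$, it contains at least $e^N$ functions at mutual distance at least $cN^{-\mu}$ in $|\cdot|_{-\gamma}$. These properties hold *up to logarithms* if $C$ and $1/c$ may grow as powers of $\log N$.

### B.1 Preliminaries

**Lemma B.1 (from entropy to risk).** *If $\mathcal F$ has covering exponent $\mu$ and Assumption 1 holds, then $\mathcal R_n(\mathcal F)\lesssim\rho_n(\mu)$. If it also has packing exponent $\mu$ and Assumption 2 holds, then $\mathcal R_n(\mathcal F)\asymp\rho_n(\mu)$. Both statements remain true when hypotheses and conclusions are read up to logarithms.*

*Proof.* We use the oracle inequality in Lemma 4 of Schmidt-Hieber (2020). Let $\mathcal U$ be a uniformly bounded class with a uniform $1/n$-net of size $M$. For a bounded regression function $u$, least squares over $\mathcal U$ satisfies

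$$\mathbb E\|\hat u-u\|^2_{L^2(P_Z)}\lesssim\inf_{v\in\mathcal U}\|v-u\|_{L^2(P_Z)}^2+\frac{1+\log M}{n}. \tag{3}$$

Let $N=\lceil n^{1/(2\mu+1)}\rceil$. Choose one member of $\mathcal F$ from each covering ball that meets $\mathcal F$, and let $\mathcal U$ consist of their images under $T$. The right side of (3) is $O(N^{-2\mu}+N/n)=O(\rho_n(\mu))$.

For the lower bound, suppose that $T\mathcal F$ has an $\varepsilon$-net of size $M$ in $L^2(P_Z)$. Under any prior, the mutual information between $f$ and the sample is then at most $\log M+n\varepsilon^2/2$ (Yang and Barron, 1999). For the net above this is at most $C'N$.

Take the uniform prior on a packing of size at least $e^{N'}$, where $N'=\lceil2C'N+2\rceil$. By Fano's inequality, every decoder errs with probability at least $1/2$. By Assumption 2, the images of the packing are separated by a multiple of $N^{-\mu}$. Hence $\mathcal R_n(\mathcal F)\gtrsim N^{-2\mu}$. The same argument applies when $C$ and $1/c$ are logarithmic. ∎

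**Lemma B.2 (low frequencies).** *A ball of radius $\varepsilon$ in $\|\cdot\|_{-\gamma,\xi}$ is covered by $e^{C\xi^d}$ balls of radius $2\varepsilon$ in $\|\cdot\|_{-\gamma}$, with centers in $H^{-\gamma}(\mathbb T^d)$.*

*Proof.* Consider the unit ball centered at zero. The frequencies $|\omega|_\infty>\xi$ of any member have $\|\cdot\|_{-\gamma}$ norm at most one.

The remaining frequencies lie in an ellipsoid of dimension $M\lesssim\xi^d$. Measured in $\|\cdot\|_{-\gamma}$, its semiaxes are $\lambda_\omega=(\xi/(1\vee|\omega|_\infty))^\gamma\ge1$. By volume comparison, it is covered by $3^M\prod_\omega\lambda_\omega$ unit balls. Summing over dyadic shells gives

$$\sum_\omega\log\lambda_\omega\lesssim\sum_{j\ge0}(j+1)(2^{-j}\xi)^d\lesssim\xi^d.\qquad∎$$

It therefore suffices to construct our coverings in the norm $\|\cdot\|_{-\gamma,N^{1/d}}$.

Fix $q=\lceil\gamma\rceil$. Let $\Pi_M$ be the $L^2$ projection onto functions that are polynomials of coordinate degree at most $q$ on each of the $M^d$ grid cubes of side $1/M$. For $\Omega=(0,1)^d$ we have

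$$\|e-\Pi_Me\|_{-\gamma}\lesssim M^{-\gamma}\|e\|_{L^2}. \tag{4}$$

Indeed, $\|\chi-\Pi_M\chi\|_{L^2(\Omega)}\lesssim M^{-q}\|\chi\|_{H^q}$ by the Bramble–Hilbert lemma. Duality gives (4) with $q$ in place of $\gamma$, and Hölder's inequality in the Fourier sum gives the general case.

### B.2 Covering the Class

A Hölder ball in $C^\beta([0,1]^t)$, or any subset of it, has a uniform $N^{-\beta/t}$-net of size $e^{CN}$ (Kolmogorov and Tikhomirov, 1959). Apply this to each component and each choice of active variables. Since $g_j$ is $(\beta_j\wedge1)$-Hölder, replacing the layers one at a time gives

$$\|f-\tilde f\|_\infty\lesssim\sum_i\|g_i-\tilde g_i\|_\infty^{\prod_{j>i}(\beta_j\wedge1)}\lesssim N^{-s}. \tag{5}$$

Thus $\mathcal G$ has a uniform $CN^{-s}$-net of size $e^{CN}$. By (2), its radius in $\|\cdot\|_{-\gamma,N^{1/d}}$ is $O(N^{-s-\gamma/d})$. Lemma B.2 gives the covering exponent $s+\gamma/d$, and Lemma B.1 proves the theorem. ∎

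## C Proofs of Minimax Lower Bounds

### C.1 Packings from Constant Regions

**Lemma C.1.** *Let $N\ge8$ and $\xi\ge1$. Let $Q_1,\dots,Q_N\subset\Omega$ be disjoint boxes with sides $\gtrsim1/\xi$ and volumes $\gtrsim1/N$. Suppose that for every $\sigma\in\{0,1\}^N$, some $f_\sigma\in\mathcal F$ equals $\delta\sigma_z$ on each $Q_z$. Then $\mathcal F$ contains at least $2^{N/8}$ functions at mutual distance $\gtrsim\delta\xi^{-\gamma}$ in $|\cdot|_{-\gamma}$.*

*Proof.* The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{N/8}$ strings at mutual Hamming distance at least $N/8$. Let $\chi_z\in C_c^\infty(Q_z)$ be an affine copy of a fixed nonzero nonnegative bump. For two of these strings, set $\chi=\sum_z(\sigma_z-\tilde\sigma_z)\chi_z$.

The supports are disjoint, so $\|\chi\|_{L^2}\lesssim1$ and $\|\chi\|_{H^q}\lesssim\xi^q$. Hence $\|\chi\|_{H^\gamma}\lesssim\xi^\gamma$. On the other hand,

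$$\int(f_\sigma-f_{\tilde\sigma})\chi=\delta\sum_z(\sigma_z-\tilde\sigma_z)^2\int\chi_z\gtrsim\delta.\qquad∎$$

The values of $f_\sigma$ outside the boxes play no role.

As a first application, let $\Omega=(0,1)^d$. Let $\psi_z$ be a rescaled smooth bump supported in the $z$th interval of length $1/N$ and equal to one on its middle third. The functions $N^{-\beta}\sum_z\sigma_z\psi_z(x_1)$ are bounded in $C^\beta$. Lemma C.1 with $\xi=N$ shows that

$$\text{a class containing these functions has packing exponent }\beta+\gamma. \tag{6}$$

### C.2 An Additive Map with Many Critical Values

**Lemma C.2.** *Fix $b>0$ and an integer $t\ge1$. For $J\ge1$ let $N=2^{dtJ}$. There are functions $\varphi_{m,l}:[0,1]\to[0,1]$, bounded in $C^b$ uniformly in $J$, such that*

$$B(x)=\Big(\sum_{l=1}^d\varphi_{m,l}(x_l)\Big)_{m\le t}$$

*takes values in $[0,1]^t$ and is constant on each of $N$ disjoint cubes in $\Omega$ of side $\asymp N^{-1/d}$. Its values on these cubes are $\tau$-separated in $\ell^\infty$, where $\tau\le1$ and*

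$$\tau\asymp\begin{cases}N^{-1/t},&bt<d,\\ N^{-1/t}(\log N)^{-b},&bt=d,\\ N^{-b/d},&bt>d.\end{cases}$$

*Proof.* Fix a cube $\prod_l[p_l,p_l+\ell]\subset\Omega$. Put

$$\xi=2^{tJ},\qquad\Lambda=1\wedge\Big(\sum_{j=1}^J2^{j(t-d/b)}\Big)^{-b},\qquad\tau=\Lambda2^{-dJ}.$$

Evaluating the geometric sum gives the stated orders of $\tau$.

*A staircase.* Write $c\in\{0,\dots,\xi-1\}$ in base $2^t$ with $J$ digits, the most significant first. Let $c_{j,m}$ be the $m$th bit of the $j$th digit, and define

$$y_m(c)=\Lambda\sum_{j=1}^Jc_{j,m}2^{-dj}.$$

If $c$ and $\tilde c$ first differ in digit $j$, then $|y_m(c)-y_m(\tilde c)|\le2\Lambda2^{-dj}$.

Starting at zero, place intervals $I_0,\dots,I_{\xi-1}$ of length $\ell/(2\xi)$ in order. If $c$ and $c+1$ first differ in digit $j$, leave a gap of width $w_j=\frac\ell2(\Lambda2^{-dj})^{1/b}$ between them. There are at most $2^{tj}$ such gaps. The gaps therefore have total length at most $\ell/2$, and all intervals fit in $[0,\ell]$.

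Let $\varphi_m$ equal $y_m(c)$ on $I_c$, and let it be constant before the first interval and after the last. Across each gap, interpolate by an affine copy of a fixed monotone smooth step that is constant near its endpoints.

*Smoothness.* Across a gap of width $w$, the function $\varphi_m$ changes by $O(w^b)$. Its derivative of order $k\ge1$ on that gap is $O(w^{b-k})$. Its $C^b$ norm on each gap is therefore bounded.

If $b>1$, the derivative of order $\lceil b\rceil-1$ vanishes outside the gaps, so the bound holds globally. If $b\le1$, suppose that $c$ and $\tilde c$ first differ in digit $j$. Then a gap of width $w_j$ lies between $I_c$ and $I_{\tilde c}$, so $|y_m(c)-y_m(\tilde c)|\lesssim\operatorname{dist}(I_c,I_{\tilde c})^b$. Together with the bound on single gaps, this again gives a global bound.

*Separation.* Set $\varphi_{m,l}(x)=2^{l-1}\varphi_m(x-p_l)$. On the cube $\prod_l(p_l+I_{c^l})$ we have

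$$B_m=\Lambda\sum_{j=1}^J2^{-dj}\sum_{l=1}^d2^{l-1}c^l_{j,m}.$$

This is $\Lambda$ times an expansion in base $2^d$ with $J$ digits. The vector $B$ determines all the bits $c^l_{j,m}$, so the $\xi^d=N$ cubes have distinct values in $\tau\mathbb Z^t$. Finally, $0\le\varphi_m\le\max_cy_m(c)$ gives $0\le B_m\le\Lambda\le1$ everywhere. ∎

### C.3 Proof of Theorem 3.2

Let $i$ be a global layer, and apply Lemma C.2 with $b=\beta_1$ and $t=t_i$. For each $m$, the first layer sums the functions $\varphi_{m,l}(x_l)$ in groups of at most $t_1$ and divides by $t_1$. Each later layer $j<i$ sums its inputs in groups of at most $t_j$ and divides by $t_j$. Unused coordinates are set to zero.

By Definition 2.2, the widths suffice and layer $i$ receives $B/S$, where $S=t_1\cdots t_{i-1}$. Let $y_1,\dots,y_N$ be the values of $B$ on the cubes. Choose $\psi\in C_c^\infty((-\frac12,\frac12)^{t_i})$ with $0\le\psi\le1$ and $\psi(0)=1$. Let the first coordinate of layer $i$ be

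$$v\mapsto\tau^{\beta_i}\sum_z\sigma_z\,\psi\Big(\frac{Sv-y_z}{\tau}\Big).$$

The bumps have disjoint supports, so this function takes values in $[0,1]$ and is bounded in $C^{\beta_i}$. Each layer $j>i$ applies $v\mapsto v^{\beta_j\wedge1}$ to its first input. The resulting $f_\sigma\in\mathcal G$ equals $\tau^{\beta_i^*}\sigma_z$ on the $z$th cube.

Lemma C.1 with $\xi=N^{1/d}$ gives a packing with separation $\gtrsim\tau^{\beta_i^*}N^{-\gamma/d}$. The admissible values of $N$ form a geometric sequence, so passing to all $N$ changes only constants. Therefore

$$\mathcal G\text{ has packing exponent }\beta_i^*/t_i+\gamma/d\quad\text{if }\beta_1t_i<d. \tag{7}$$

If $\beta_1t_i=d$, the same holds up to logarithms. When $\beta_i^*/t_i=s$, (7) matches the covering exponent from Section B.2. This proves the entropy statement, and Lemma B.1 gives the risk. ∎

## D Proof of Theorem 3.3

High frequencies of an inner function can affect low frequencies of the composition. When the inner functions are univariate, a few local moments record this effect.

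**Lemma D.1.** *Let $\Omega=(0,1)^d$, $a,b\ge1$ and $0<s_0\le a$. Let $\mathcal H$ be a bounded subset of $C^a([0,1]^m)$ with uniform $CN^{-s_0}$-nets of size $e^{CN}$. Consider all functions $A\circ h$, where $A\in\mathcal H$ and each coordinate of $h:[0,1]^d\to[0,1]^m$ is univariate with $C^b$ norm at most $K$. Up to logarithms, this class has covering exponent $\min\{b+\gamma,\ s_0+\gamma/d\}$.*

*Proof.* There are finitely many ways to assign a variable to each coordinate of $h$, so fix one. Let $h_{[l]}$ collect the coordinates assigned to $x_l$. Divide $[0,1]$ into $N$ equal intervals $I$ with left endpoints $x_I$. Consider the $O(N)$ bounded numbers

$$N\int_I\big(N(x-x_I)\big)^j\,h_{[l]}(x)^\alpha\,dx,\qquad l\le d,\quad0\le j\le q,\quad|\alpha|<a, \tag{8}$$

where $\alpha$ is a multi-index.

Partition the pairs $(A,h)$ into cells as follows. Within a cell, $A$ varies uniformly by $O(N^{-s_0})$, $h$ varies uniformly by $O(N^{-b})$, and each number in (8) varies by at most $N^{-a}$. This requires $e^{O(N\log N)}$ cells.

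Take two pairs in one cell and put $e=A\circ h-\tilde A\circ\tilde h$. Since $A$ is Lipschitz, $\|e\|_\infty\lesssim N^{-s_0}+N^{-b}$.

Let $Q$ be a grid cube of side $1/N$ with corner $x_Q$. Let $P$ be the Taylor polynomial of $A$ at $h(x_Q)$ of degree $\lceil a\rceil-1$. Its coefficients are bounded. On $Q$, both $h$ and $\tilde h$ are within $O(1/N)$ of $h(x_Q)$, so

$$e=P\circ h-P\circ\tilde h+O(N^{-s_0})\quad\text{on }Q.$$

Multiply by a monomial of coordinate degree at most $q$ in $N(x-x_Q)$ and average over $Q$. By Fubini's theorem, each monomial of $P$ contributes a product of $d$ numbers from (8). These products agree for $h$ and $\tilde h$ up to $O(N^{-a})$. All such averages of $e$ are thus $O(N^{-s_0})$, which gives $\|\Pi_Ne\|_\infty\lesssim N^{-s_0}$.

By (2) and (4),

$$\|e\|_{-\gamma,N^{1/d}}\le N^{-\gamma/d}\|\Pi_Ne\|_{L^2}+\|e-\Pi_Ne\|_{-\gamma}\lesssim N^{-s_0-\gamma/d}+N^{-b-\gamma}.$$

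Lemma B.2 completes the proof. ∎

To prove Theorem 3.3, let $\mathcal H$ consist of the maps $g_L\circ\cdots\circ g_2$. By the chain rule it is bounded in $C^a$ for $a=\min_{i\ge2}\beta_i$. By (5), it has the required nets with $s_0=s_+\le a$. Lemma D.1 gives the covering exponent $\mu$ up to logarithms.

Taking coordinate projections as the later layers, (6) gives the packing exponent $\beta_1+\gamma$. Under the additional condition on layers, (7) gives the packing exponent $s_++\gamma/d$ up to logarithms. Lemma B.1 now applies. ∎

## E Proof of Theorem 4.1

### E.1 Lower Bound and the Case $b\le d$

Let $h_2=\dots=h_d=0$ and let either $g$ or $h_1$ be the identity. After a constant rescaling, (6) gives the packing exponents $b+\gamma$ and $a+\gamma$.

Next take $h_l=\varphi_{1,l}$ from Lemma C.2 with $t=1$. Choose $g$ as in Section C.3, with $S=d$ and smoothness $a$. Lemma C.1 gives separation $\gtrsim\tau^aN^{-\gamma/d}$, and hence the packing exponent $(a(b\vee d)+\gamma)/d$ up to logarithms. Thus $\mathcal A(a,b)$ has packing exponent $\mu$ up to logarithms.

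By Lemma B.1, it remains to prove the covering exponent. If $b\le d$, then $\mu=\min\{b+\gamma,a+\gamma/d\}$. This case follows from Lemma D.1 with $A(v)=g(d^{-1}\sum_lv_l)$ and $s_0=a$. From now on we assume $b>d$ and put

$$k=\lceil b\rceil-2,\qquad\text{so that}\quad k\ge1,\quad k\ge b-2\ge b-d,\quad k+1<b.$$

### E.2 Integration by Parts away from Critical Values

**Lemma E.1.** *Let $\|h\|_{C^b[0,1]}\le K$ and $0<r\le1$. There is a continuous $\theta:[0,1]\to[0,1]$ with the following properties, where the constants do not depend on $h$ or $r$.*

1. *The set $h(\{\theta\ne0\})$ is covered by $O(1/r)$ intervals of length $r^b$.*
2. *For every bounded $G$ with $k$ continuous derivatives and every smooth $\chi$,*

$$\Big|\int_0^1(1-\theta)\,G^{(k)}(h)\,\chi\Big|\lesssim\|G\|_\infty\,r^{-bk}\sum_{j=0}^kr^j\int_0^1|\chi^{(j)}|.$$

*Proof.* Cover $[0,1]$ by $O(1/r)$ subintervals $I=[x_I,x_I+r]$ with bounded overlap. Take a subordinate smooth partition of unity $(\zeta_I)$ on $[0,1]$ with $|\zeta_I^{(j)}|\lesssim r^{-j}$. Fix $I$. By Taylor's theorem,

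$$H(u):=r^{-b}h(x_I+ru)=P(u)+R(u),\qquad u\in[0,1],$$

where $P$ is a polynomial of degree at most $k+1$ and $|R^{(j)}|\le C_0$ for $0\le j\le k+1$. The coefficients of $P$ may be arbitrarily large.

*The exceptional values.* Let $E\subset\mathbb R$ consist of:

- the values $P(0)$ and $P(1)$;
- the real parts of the complex critical values of $P$;
- the image under $P$ of $\{u\in[0,1]:|P'(u)|\le2C_0+1\}$.

The set in the last item has $O(1)$ components, and $P$ maps each to an interval of length at most $2C_0+1$. Hence $E$ is covered by $O(1)$ unit intervals.

Choose a smooth $\Theta_I:\mathbb R\to[0,1]$, with derivatives bounded independently of $E$, that equals one within distance $C_0+2$ of $E$ and vanishes beyond distance $C_0+3$. Then $\theta=\sum_I\zeta_I\Theta_I(r^{-b}h)$ has property 1.

*The inverse function.* Let $W=\{u\in[0,1]:\operatorname{dist}(H(u),E)>C_0+1\}$. For $u\in W$ we have $\operatorname{dist}(P(u),E)>1$. Therefore $u\in(0,1)$ and $|P'(u)|>2C_0+1$, and the complex unit disc about $P(u)$ contains no critical value of $P$.

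Consequently $P$ has a holomorphic and injective inverse branch $X_0$ on that disc, with $X_0(P(u))=u$. By Koebe's growth theorem and Cauchy's estimates (Duren, 1983, Chapter 2), any injective holomorphic function on a unit disc satisfies $|X_0^{(j)}|\le C_j|X_0'|$ at the center, with $C_j$ depending only on $j$. Here $|X_0'|<1/(2C_0+1)$ at the center.

At $y=P(u)$, the real map $H\circ X_0(y)=y+R(X_0(y))$ thus has derivative in $[\frac12,\frac32]$ and bounded derivatives up to order $k+1$. Its local inverse also has bounded derivatives up to that order. Applying the chain rule to the local inverse $X=X_0\circ(H\circ X_0)^{-1}$ of $H$ gives

$$|X^{(j)}|\lesssim|X'|\lesssim1\quad\text{at }H(u),\qquad1\le j\le k+1. \tag{9}$$

*Integration by parts.* Put $G_r(y)=r^{-bk}G(r^by)$ and $w(u)=(\zeta_I\chi)(x_I+ru)$. The function $1-\Theta_I(H)$ has compact support in $W$, and $H$ is strictly monotone on each component of $W$. After the substitution $y=H(u)$, one component contributes

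$$r\int G_r^{(k)}(y)\,(1-\Theta_I(y))\,w(X(y))\,|X'(y)|\,dy$$

to the integral in property 2. Integrate by parts $k$ times; there are no boundary terms. By (9), the $k$th derivative of the factor multiplying $G_r^{(k)}$ is $O\big(|X'|\sum_{j\le k}|w^{(j)}(X)|\big)$.

Changing variables back and summing over components bounds the contribution of $I$ by a constant times $\|G\|_\infty r^{-bk}\sum_{j\le k}r^j\int_I|\chi^{(j)}|$. Summing over $I$ proves property 2. ∎

### E.3 Covering the Link

Let $\xi=N^{1/d}$, and fix an admissible $B(x)=d^{-1}\sum_lh_l(x_l)$. We show that $\{g\circ B:\|g\|_{C^a}\le K\}$ is covered by $e^{O(N\log^2N)}$ balls of radius $O(N^{-\mu}\log N)$ in $\|\cdot\|_{-\gamma,\xi}$, uniformly in $B$.

Extend $g$ to $\mathbb R$ with a fixed compact support and bounded $C^a$ norm. Expand it in continuous compactly supported wavelets with more than $a\vee k$ vanishing moments (Daubechies, 1992):

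$$g=\sum_{\nu\in\{1,2,4,\dots\}}g_\nu,\qquad g_\nu(y)=\sum_mc_{\nu,m}\psi(\nu y-m),\qquad|c_{\nu,m}|\lesssim\nu^{-a}.$$

The level $\nu=1$ also includes the scaling functions. Each level has $O(\nu)$ terms, with bounded overlap.

*Low and high levels.* We retain all $O(N)$ coefficients with $\nu\le N$. We discard all levels with $\nu>N^{b/d}$. By (2), these contribute $O(N^{-(ab+\gamma)/d})$.

*Intermediate levels.* For $N<\nu\le N^{b/d}$, define $r\in[1/\xi,1]$ by $\nu r^{b-d}=N$. Apply Lemma E.1 to each $h_l/d$ to obtain $\theta_l$, and put $\theta(x)=\prod_l\theta_l(x_l)$.

By property 1, the set $V=B(\{\theta\ne0\})$ is covered by $O(r^{-d})$ intervals of length $r^b$. We retain the wavelets whose supports meet $V$. Their number is

$$O\big(r^{-d}(1+\nu r^b)\big)=O(N).$$

Let $\bar g_\nu$ be the sum of the other terms at this level, and put $e_\nu=\bar g_\nu\circ B$. Since $\bar g_\nu$ vanishes on $V$,

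$$e_\nu=(1-\theta)e_\nu=\sum_{l=1}^d\Big(\prod_{j<l}\theta_j(x_j)\Big)(1-\theta_l(x_l))\,e_\nu .$$

The vanishing moments give $\psi$ a compactly supported $k$-fold primitive. Hence $\bar g_\nu=G^{(k)}$ with $\|G\|_\infty\lesssim\nu^{-a-k}$.

Let $\chi$ be smooth and lie in the dual unit ball of $\|\cdot\|_{-k,\xi}$. Then $\|\partial_l^j\chi\|_{L^2}\lesssim\xi^{j-k}\le r^{k-j}$ for $j\le k$. In the $l$th summand, fix all variables except $x_l$. They only translate $G$ and supply a weight in $[0,1]$, so property 2 applies. Integrating over them gives

$$\|e_\nu\|_{-k,\xi}\lesssim\nu^{-a}(\nu r^{b-1})^{-k}.$$

We also have $\|e_\nu\|_{L^2}\lesssim\nu^{-a}$. Put $\gamma'=\gamma\wedge k$. Interpolating between these two bounds and substituting $\nu=Nr^{d-b}$ yields

$$\|e_\nu\|_{-\gamma,\xi}\lesssim\xi^{\gamma'-\gamma}\nu^{-a}(\nu r^{b-1})^{-\gamma'}=N^{-a-\gamma'-(\gamma-\gamma')/d}\;r^{\,a(b-d)-\gamma'(d-1)}. \tag{10}$$

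If the power of $r$ in (10) is nonpositive, the bound is largest at $r=N^{-1/d}$, where it equals $N^{-(ab+\gamma)/d}$.

If the power is positive, we claim that $\gamma'=\gamma$. There are two cases in the hypothesis of the theorem.

- If $a\wedge b\ge\gamma+2$, then $\gamma\le b-2\le k$.
- If $a\wedge b\le d-1$, then $a\le d-1$, because $b>d$. Thus $\gamma'(d-1)<a(b-d)\le(d-1)k$, which forces $\gamma'<k$.

The claim follows in both cases, and (10) is then at most $N^{-a-\gamma}$. Hence $\|e_\nu\|_{-\gamma,\xi}\lesssim N^{-\mu}$ at each of the $O(\log N)$ intermediate levels.

*Counting.* We have retained $O(N\log N)$ bounded coefficients, whose indices depend only on $B$ and $N$. Rounding them to precision $N^{-\mu}$ produces $e^{O(N\log^2N)}$ possibilities and a uniform error $O(N^{-\mu}\log N)$. This gives the claimed covering.

### E.4 Putting Things Together

It remains to find $e^{CN}$ admissible maps $\tilde B$ such that every $B$ has one among them with $\|g\circ B-g\circ\tilde B\|_{-\gamma,\xi}\lesssim N^{-\mu}$ for all admissible $g$.

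If $a\le d-1$, take uniform $N^{-b}$-nets for the $h_l$. Since $g$ is Lipschitz, (2) bounds the error by a multiple of $N^{-b-\gamma/d}\le N^{-(ab+\gamma)/d}$.

Otherwise $a\wedge b\ge\gamma+2$. The argument of Section B.2 in dimension one gives $e^{CN}$ admissible functions $\tilde h_l$ that approximate every $h_l$ within $O(N^{-b-\gamma})$ in the univariate norm $\|\cdot\|_{-\gamma}$. Write

$$g\circ B-g\circ\tilde B=D\cdot(B-\tilde B),\qquad D=\int_0^1g'\big(\tilde B+v(B-\tilde B)\big)\,dv .$$

The function $D$ is bounded in $C^{(a\wedge b)-1}$, and $q<(a\wedge b)-1$. Extend it to the torus with $q$ bounded derivatives.

Consider the map that sends $\chi$ to the integral of $D\chi$ over $[0,1]^{d-1}$ in all variables except $x_l$. It is bounded from $H^j(\mathbb T^d)$ to $H^j(\mathbb T)$ for $j=0$ and $j=q$, and hence for $j=\gamma$ by interpolation. By duality,

$$\|g\circ B-g\circ\tilde B\|_{-\gamma}\lesssim\sum_l\|h_l-\tilde h_l\|_{-\gamma}\lesssim N^{-b-\gamma}\le N^{-\mu}.$$

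In either case, apply Section E.3 to each $\tilde B$ and then apply Lemma B.2. The class has covering exponent $\mu$ up to logarithms, and Lemma B.1 proves the theorem. ∎

## F Proofs for Section 3.3

### F.1 Proof of Proposition 3.4

We use three known facts about ReLU networks.

1. Each $f\in\mathcal G$ is within $O(N^{-s})$ uniformly of a network $f_N$ of depth $O(\log N)$ with $O(N\log N)$ bounded nonzero weights (Schmidt-Hieber, 2020, Theorem 5 and Lemma 3).
2. A product of a fixed number of bounded inputs can be computed to accuracy $\varepsilon$ with depth and size $O(\log(1/\varepsilon))$ (Yarotsky, 2017, Proposition 3).
3. The network class in the proposition has a uniform $1/n$-net whose size has logarithm $O(N\log^3n)$ (Suzuki, 2019, Lemma 3).

Let $M=\lceil N^{1/d}\rceil$ and $p=\Pi_M(f-f_N)$. Then $\|p\|_\infty\lesssim N^{-s}$, and (4) gives $\|f-f_N-p\|_{-\gamma}\lesssim N^{-\mu}$.

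On each grid cube, multiply $p$ by a product of univariate trapezoids that is supported in the cube and equals one outside a fraction $N^{-2\mu}$ of it. This changes $p$ by $O(N^{-\mu})$ in $L^2$.

Each of the $O(N)$ resulting terms is a polynomial of fixed degree, with bounded coefficients, in the trapezoids and the local coordinates clipped to $[0,1]$. ReLU units compute these inputs exactly, with weights polynomial in $N$. By fact 2, each term can be computed to uniform accuracy $N^{-\mu-1}$ with $O(\log N)$ weights.

Adding these networks to $f_N$ gives a network $\phi$ of the stated size with $\|\phi-f\|_{-\gamma}\lesssim N^{-\mu}$ and $\|\phi-f\|_\infty\lesssim N^{-s}$. For large $N$ the clipping leaves $\phi$ unchanged. Apply (3) to the image of the network class under $T$. Fact 3 and the uniform bound on $T$ give a risk of $O(N^{-2\mu}+N\log^3n/n)$. ∎

### F.2 Proof of Corollary 3.5

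Let $N=\lceil n^{1/(2s+1)}\rceil$ and $\xi=N^{1/d}$. By (3) and (5), there is an estimator with squared $L^2$ risk $O(N^{-2s})$. Replace its Fourier coefficients with $|\omega|_\infty\le\xi$ by the empirical ones, which are unbiased and have variance $O(1/n)$. Since $\kappa<d/2$, the squared $H^{-\kappa}(\mathbb T^d)$ risk is at most a constant times

$$\xi^{d-2\kappa}/n+\xi^{-2\kappa}N^{-2s}\lesssim N^{-2s-2\kappa/d}.$$

Projecting onto the compact set $\mathcal G$ at most doubles the error.

For the lower bound, the net from (5) bounds the mutual information by $O(N+nN^{-2s})=O(N)$. Apply Fano's inequality as in Lemma B.1, using the packing (7) with $\kappa$ in place of $\gamma$. This gives the matching bound $N^{-2s-2\kappa/d}$. ∎
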